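# Optimal error exponents for Bayesian best arm identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for best arm identification can make the probability of recommending an $\epsilon$-suboptimal arm vanish exponentially in the budget. In this work we study the best possible exponent for Gaussian arms with a correlated Gaussian prior. We show that it equals $\epsilon^2/(2\sigma^2\Gamma)$, where $\Gamma$ is defined by a deterministic game, and that it is also the minimax exponent. For $K$ arms and any nonsingular prior, we prove that uniform allocation is optimal among all adaptive policies if and only if $K\le 6$, and that

$$\Gamma=K+\sqrt K\log(e^2K/4)+o(\sqrt K).$$

For a prior of rank $d$, the same expression with $d$ in place of $K$ is an upper bound and $d-1$ is a lower bound, whatever the number and geometry of the arms.

## 1. Introduction

In best arm identification a decision maker spends a fixed budget of noisy evaluations on a set of alternatives and then commits to one of them (see Bechhofer, 1954; Audibert et al., 2010). Consider, for example, choosing among product designs after a trial of fixed size. Any design within a tolerance $\epsilon$ of the best is acceptable, and similar designs are expected to perform similarly. Two questions arise before the trial starts: how large must it be, and is there any benefit in running it adaptively?

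A Bayesian treatment of this problem was given by Hoffman et al. (2013), building on the gap-based method of Gabillon et al. (2012). Their algorithm, BayesGap, models correlation with a linear-Gaussian prior and takes a hardness parameter $H_\epsilon$ as input. Its error bound has exponent $1/(8\sigma^2H_\epsilon)$. If we write exponents as $\epsilon^2/(2\sigma^2\Gamma)$, this is $\Gamma=4K$ when the means are within $\epsilon$ of one another, an event of positive prior probability. That work leaves open what the best exponent is and how correlation affects it.

Much is known about neighbouring questions. The worst-case sample complexity of finding an $\epsilon$-good arm is known up to constant factors (Even-Dar et al., 2006; Mannor & Tsitsiklis, 2004); see (Maiti et al., 2026) for results of this kind in linear models. Hassidim et al. (2020) attain what in our units is $\Gamma\sim K$, in the regime where the error probability is at least $1/K$, and match it with a lower bound for elimination algorithms. If the sample size may be random, its optimal expectation is asymptotically known (Degenne & Koolen, 2019; Garivier & Kaufmann, 2021). At the hardest instance it corresponds to $(1+\sqrt{K-1})^2$.

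Exact exponents under a fixed budget have proved harder to obtain. For $\epsilon=0$, uniform allocation is optimal for two Gaussian arms of equal variance (Kaufmann et al., 2016). With three or more arms it is dominated (Imbens et al., 2025), and no policy is optimal on every instance (Degenne, 2023; Goldberger, 2026). Komiyama et al. (2022) characterize minimax exponents for $\epsilon=0$ by a nested optimization problem. We use a characterization of the same type, and our main contribution is to evaluate it. To our knowledge this gives the first exact optimal exponents for $\epsilon$-good identification with a fixed budget and more than two arms.

Section 2 sets up the problem. In Section 3 we state Theorem 1, which reduces it to a deterministic game. In Section 4 we give a leader–challenger algorithm for arbitrary correlation and show that it is optimal to three terms for nonsingular priors. In Section 5 we solve the game for up to six arms and show that adaptivity helps from seven arms on. The longer proofs are in the appendix.

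## 2. Problem formulation

We use the model of (Hoffman et al., 2013). Each arm $k\in\{1,\dots,K\}$ has a known vector $u_k\in\mathbb R^d$ and mean $\mu_k=u_k^T\theta$, where $\theta\sim\mathcal N(0,\eta^2I)$. We assume that the $u_k$ are not all equal. Without loss of generality they span $\mathbb R^d$, so $d$ is the rank of the prior covariance of the means. We call the prior *nonsingular* if $d=K$.

At each round $t\le T$ a possibly randomized policy selects an arm $a_t$ and observes $y_t\sim\mathcal N(\mu_{a_t},\sigma^2)$. It then recommends an arm $\Omega$. Let $\mu^*=\max_k\mu_k$, and let $R_k=R_k(\theta)=\mu^*-\mu_k$ be the regret of arm $k$. For a fixed $\epsilon>0$, the optimal Bayesian and minimax probabilities of error are

$$e_T=\inf_{\text{policies}}\Pr(R_\Omega>\epsilon),\qquad \bar e_T=\inf_{\text{policies}}\ \sup_\theta\ \Pr(R_\Omega>\epsilon\mid\theta).$$

## 3. General error exponents

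Consider the following $n$-round game, a quadratic analogue of searching with lies (Berlekamp, 1964). In each round the learner names an arm and an adversary answers with any real number. After the recommendation, the adversary must exhibit a parameter under which the regret is at least one. It pays the squared error of its answers. Define

$$G_n=\max_{a_1}\inf_{y_1}\cdots\max_{a_n}\inf_{y_n}\ \max_\Omega\ \inf_{\theta:R_\Omega(\theta)\ge1}\ \sum_{t=1}^n(y_t-u_{a_t}^T\theta)^2,\qquad \Gamma=\inf_n\frac n{G_n}.$$

Always answering zero shows that $G_n=O(n)$. Pulling each arm once and recommending the largest answer shows that $G_K\ge1/2$. Hence $0<\Gamma\le2K$.

**Theorem 1.** *For every $\epsilon>0$,*

$$\lim_{T\to\infty}-\frac1T\log e_T=\lim_{T\to\infty}-\frac1T\log\bar e_T=\frac{\epsilon^2}{2\sigma^2\Gamma}.$$

The proof is in Appendix A. Equivalently, the smallest budget achieving error $\delta$ is asymptotic to $2\sigma^2\Gamma\epsilon^{-2}\log(1/\delta)$ as $\delta\to0$. The game is unchanged by invertible linear changes of parameter. All nonsingular priors therefore share one value, which we denote by $\Gamma_K$.

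It is convenient to let the learner make *weighted* pulls. A pull of arm $k$ with weight $w$ and answer $y$ uses $w$ units of budget and has *energy* $w(y-\mu_k)^2$. We also let the adversary play in continuous time, against a piecewise constant choice of arms $a(t)$, with energy $\int(y(t)-\mu_{a(t)})^2dt$.

**Lemma 1.** *(a) Suppose a learner makes a bounded number of pulls, of total weight at most $W$, and ensures $R_\Omega\le r$ for every $\theta$ whose total energy is at most $E$. Then $\Gamma\le Wr^2/E$.*

*(b) Suppose an adversary playing on $[0,W]$ can always exhibit a $\theta$ with $R_\Omega\ge r$ and energy at most $E$. Then $\Gamma\ge Wr^2/E$.*

*Proof.* For (a), replace a pull of weight $w$ by the average of $\lceil pw\rceil$ ordinary pulls, and pad to $n=pW+O(1)$ rounds. By convexity the adversary pays at least $p$ times the energy. Rescaling gives $r'^2G_n\ge pE$ for each $r'>r$, and we let $p\to\infty$. For (b), treat each of $n$ rounds as an interval of length $W/n$ and answer with the average of $y(t)$ over it. Convexity gives $r^2G_n\le nE/W$. □

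We will repeatedly use the following identity, valid for scalars or vectors. If $m'=(nm+wy)/(n+w)$, then

$$n|m-\mu|^2+w|y-\mu|^2=(n+w)|m'-\mu|^2+\frac{|m'-m|^2}{1/n-1/(n+w)}.\tag{1}$$

In continuous time, let $n_k$ be the time spent on arm $k$ and $m_k$ its running mean. The energy is then $S+\sum_kn_k(m_k-\mu_k)^2$, where $\dot S=(y-m_{a(t)})^2$. Suppose $d=K$ and the adversary finishes with unspent energy $\ell=E-S$. By moving only the means of $\Omega$ and one other arm $j$, it can exhibit regret at least

$$m_j-m_\Omega+\sqrt{\ell\,(1/n_j+1/n_\Omega)}.\tag{2}$$

If either arm was never pulled, it can exhibit any regret.

## 4. Exploration with correlated arms

By the theorem of Kiefer & Wolfowitz (1960), there are a probability vector $p$ and linear coordinates in which

$$d\sum_kp_ku_ku_k^T=I\qquad\text{and}\qquad\|u_k\|\le1\text{ for all }k.$$

See (Soare et al., 2014) for the use of such designs in linear bandits. A *sweep* of size $a$ pulls each arm $k$ with weight $adp_k$ and returns $\psi=d\sum_kp_ky_ku_k$. It has total weight $ad$, and by Bessel's inequality its energy is at least $a\|\psi-\theta\|^2$.

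Algorithm 1 starts with a sweep and then puts the apparently best arm on trial. It rejects this arm if the running mean falls below a logarithmic boundary, and repeats until a leader is accepted. The remaining budget goes to a second sweep and a few challengers. The parameters are

$$\lambda=\sqrt d,\quad h=1/\lambda,\quad B=d^{0.55},\quad M=d^{0.6},\quad s=d^{0.15},\quad E=d+M,\quad\gamma=\sqrt{E/d^{0.3}}.$$

**Algorithm 1.** Leader–challenger exploration.

```
φ ← sweep(1);  β ← 1
loop                                          (one trial per pass)
    J ← argmax_k u_kᵀφ;  g ← u_Jᵀφ;  m ← g;  τ ← 0;  b ← 0
    repeat
        pull J with weight h and observe y
        m ← ((1+τ)m + hy)/(1+τ+h);  b ← b + h/(1+τ);  τ ← τ + h
    until g − m ≥ βb  or  τ ≥ λ/(2β)
    φ₀ ← φ;  φ ← φ + (m − g)u_J
    if g − m < βb then exit loop              (J is accepted)
    β ← β(1 + τ/B)                            (J is rejected)
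    if β > λ/8 then return arm 1              (abort)
end loop
a ← (M − N)/d, where N is the total weight of all trials
φ′ ← (φ + a·sweep(a))/(1 + a)
ζ ← ‖φ′ − φ₀‖/√s;  ω ← φ′
while some arm j has u_jᵀω > g + ζ            (challengers)
    pull j with weight d^0.3 and observe y
    if y > g + 2γ then return j
    ω ← ω − ζu_j
end while
return J
```

The boundary $b\approx\log(1+\tau)$ is chosen so that forcing a rejection costs the adversary at least one unit of energy per unit of budget. Failed trials therefore pay for themselves. A leader accepted at weight $n$ loses about $\log n$ to the boundary and $\lambda/(2n)$ to its remaining uncertainty. The minimum of this sum, $\log(e\lambda/2)$, gives the correction term in the next theorem, which is proved in Appendix B.

**Theorem 2.** *There is a universal constant $C$ such that every model of rank $d\ge2$ satisfies*

$$d-1\le\Gamma\le d+\sqrt d\,\log(e^2d/4)+Cd^{0.45}\log^2d.$$

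To first order, then, correlation affects the exponent only through the rank of the prior. No hardness parameter is needed.

### 4.1. Nonsingular priors

We now show that the upper bound cannot be improved.

**Theorem 3.** *As $K\to\infty$,*

$$\Gamma_K=K+\sqrt K\,\log(e^2K/4)+O(K^{0.45}\log^2K).$$

*Proof.* By Theorem 2 we only need the lower bound. Let

$$L=K-1,\qquad\rho=\log(e\sqrt L/2),\qquad\alpha=2\rho/\sqrt L,\qquad\kappa=\sqrt{1-\alpha}.$$

Since $0<\log(ez)\le z$ for $z\ge1/2$, we have $\alpha\in(0,1]$. We apply Lemma 1(b) with $W=E=L$.

When an arm has been pulled for time $n$, the adversary answers $0$ if $n\le1$ and $-\kappa(1+\log n)$ otherwise. The running mean is then $-\kappa\max(\log n,0)$, and $S=\kappa^2\sum_k(n_k-1)_+$.

Let $j$ be the least pulled arm other than $\Omega$, and write $x=n_j$ and $n=n_\Omega$. We may assume both are positive. We have $x\le1$, so $m_j=0$. Also $\sum_k\min(n_k,1)\ge Lx$, so $S\le\kappa^2L(1-x)$. By (2) the adversary can exhibit regret

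$$r\ge\kappa\max(\log n,0)+\sqrt{LF},\qquad F=(\alpha+\kappa^2x)(1/x+1/n).$$

We will use the identity $F-(1+1/n)=(1-x)(\alpha/x-\kappa^2/n)$, and the inequality $\sqrt{1+z}\ge1+\kappa z/2$ for $0\le z\le\alpha$.

*Case 1:* $n\ge1/\alpha$. Then $F\ge1+1/n$, so

$$r\ge\sqrt L+\kappa\big(\log n+\sqrt L/(2n)\big)\ge\sqrt L+\kappa\rho.$$

*Case 2:* $n<1/\alpha$. Since $F$ decreases in $n$, we have $F\ge1+\alpha$, so

$$r\ge\sqrt L\,(1+\kappa\alpha/2)=\sqrt L+\kappa\rho.$$

As $\kappa\ge1-\alpha$, we conclude that for every $K\ge2$,

$$\Gamma_K\ge(\sqrt L+\kappa\rho)^2\ge L+2\rho\sqrt L-4\rho^2.\tag{3}$$

This is the required bound, because $2\rho=\log(e^2L/4)$. □

Compared with the fixed-confidence value $(1+\sqrt{K-1})^2$, a hard limit on the number of pulls costs an additional $\sqrt K\log(K/4)+o(\sqrt K)$. Appendix D gives an explicit upper bound for moderate $K$.

## 5. When adaptivity helps

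For a nonsingular prior, sampling uniformly and recommending the largest empirical mean has exponent $\epsilon^2/(4\sigma^2K)$, which corresponds to the value $2K$. Theorem 3 shows that adaptivity nearly doubles this exponent when there are many arms. With few arms it gains nothing.

**Theorem 4.** *We have $\Gamma_K=2K$ for $2\le K\le6$, and $\Gamma_K<2K$ for $K\ge7$.*

*Proof.* **At most six arms.** We construct an adversary for Lemma 1(b) with $W=K$ and $E=r=2$.

The adversary keeps a set of *marked* arms, initially empty. Let $q$ be the number of unmarked arms, and let

$$w=\frac1q\Big(K-\sum_{k\text{ marked}}n_k\Big)$$

be the average budget available to them. While $q>2$, an unmarked arm is marked as soon as $n_k=w$, with ties handled one at a time. Marking does not change $w$, so $w$ is continuous and nonincreasing. It is positive before time $K$. Marked arms have $n_k\ge w$, and as long as $q>2$ unmarked arms have $n_k\le w$.

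Let $\ell=2-S$, $V_k=1/n_k+1/w$ and $c=1-q^{-1/2}$. Unmarked arms are answered with zero. A marked arm $i$ is answered with

$$y=m_i-cA/n_i,\qquad\text{where }A=\sqrt{\ell/V_i}.$$

While this arm is pulled,

$$\dot m_i=-\frac{cA}{n_i^2},\qquad\dot w=-\frac1q,\qquad-\frac{\dot\ell}\ell=\frac{c^2}{n_i^2V_i}\le\frac{(\sqrt q-1)^2}{2qw},$$

where the inequality uses $n_i^2V_i\ge2w$. In particular, $\ell$ stays positive before time $K$.

We claim that the following invariants hold:

$$\ell\ge2w,\qquad\text{and}\qquad-m_k+\sqrt{\ell V_k}\ge2\ \text{ for every marked }k.\tag{4}$$

The first holds initially, and it implies the second at the moment $k$ is marked. Pulling an unmarked arm changes neither. Suppose a marked arm $i$ is pulled. Then $q\le5$, so

$$\frac d{dt}\log\frac\ell w\ge\frac{2-(\sqrt q-1)^2}{2qw}\ge0.$$

If another marked arm $k$ exists, then $q\le4$. Its mean does not move, and $V_k\le2/w$ gives

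$$\frac d{dt}\log(\ell V_k)=\frac{\dot\ell}{\ell}+\frac1{qw^2V_k}\ge\frac{1-(\sqrt q-1)^2}{2qw}\ge0.$$

For arm $i$ itself,

$$\frac d{dt}\Big(-m_i+\sqrt{\ell V_i}\Big)=\frac A2\Big(\frac{2c-c^2-1}{n_i^2}+\frac1{qw^2}\Big)=\frac A{2q}\Big(\frac1{w^2}-\frac1{n_i^2}\Big)\ge0.$$

This proves (4).

At time $K$ there are at least two unmarked arms. Their means are zero and their counts average $w$. If one was never pulled, we are done. If $\Omega$ is marked, choose an unmarked $j$ with $n_j\le w$. Then (2) is at least $2$ by the second invariant. If $\Omega$ is unmarked, choose any other unmarked $j$. We have $n_j+n_\Omega=2w$, since either $q=2$ or all unmarked counts equal $w$. Then (2) is at least $\sqrt{2\ell/w}\ge2$. Hence $\Gamma_K\ge2K$.

**At least seven arms.** Fix small $a,b>0$. The learner pulls every arm with weight $1-a$, and then pulls the two leading arms with further weight $a$.

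- If either leader's mean has changed by more than $b$, it brings all arms to weight $1$ and recommends the largest mean.
- Otherwise it brings the two leaders to weight $n=1+(K-2)a/2$ and recommends the better of them.

The total weight is $K$ in both cases. Suppose $R_\Omega\ge2$, and decompose the energy using (1).

In the first case the energy is at least $2+b^2(1-a)/a$. In the second case it is at least $2n$ if one of the leaders is optimal. Otherwise, let $j$ be an optimal arm and let $D_1,D_2$ be the decreases of the leaders' means in the last stage. Then

$$2-b\le(\mu_j-m_j)+\tfrac12(D_1+D_2)+(m_\Omega-\mu_\Omega).$$

By the Cauchy–Schwarz inequality the energy is at least $(2-b)^2/V$, where

$$V=\frac1{1-a}+\frac12\Big(1-\frac1n\Big)+\frac1n=2-\frac{K-6}4\,a+O(a^2).$$

Choose $a$ so that $V<2$, and then $b$ so that $(2-b)^2>2V$. All three energy bounds now exceed some common $E>2$. Lemma 1(a) gives $\Gamma_K\le4K/E<2K$. □

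## 6. Conclusion

We have studied the optimal error exponent in the Bayesian model of Hoffman et al. (2013). For nonsingular priors we determined it exactly for up to six arms, and to three terms as the number of arms grows. For general priors we determined it to first order in the rank.

These results concern fixed $\epsilon$ and $T\to\infty$. They leave room for correlation and adaptivity to help at small budgets, and the parameters of Algorithm 1 were chosen for the analysis rather than for practice. A closed form for $\Gamma_K$ with $K\ge7$ remains open, as does the second-order term for individual singular priors.

## A. Proof of Theorem 1

Since $e_T\le\bar e_T$, it suffices to bound $\bar e_T$ from above and $e_T$ from below.

**Upper bound.** Fix $n$ and take an optimal learner for the $n$-round game, rescaled to regret $\epsilon$. It can be chosen measurable, because the value functions are upper semicontinuous and there are finitely many arms. Answer each of its queries with the average of $\lfloor T/n\rfloor$ pulls.

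For every $\theta$, the squared errors of these averages sum to $\sigma^2/\lfloor T/n\rfloor$ times a $\chi^2_n$ variable. An error forces this sum to be at least $\epsilon^2G_n$. Hence

$$\liminf_T-\tfrac1T\log\bar e_T\ge\frac{\epsilon^2G_n}{2\sigma^2n},$$

and we take the supremum over $n$.

**A bounded adversary.** Fix $\epsilon'>\epsilon$ and $\alpha>0$. Constants below do not depend on $T$ or on the policy. Let $p=\lceil\alpha T\rceil$ and $n=T+Kp$. By backward induction, some deterministic adversary in the $n$-round game always exhibits regret at least $\epsilon'$ at cost at most $E=\epsilon'^2n/\Gamma+1$. Feed it $p$ pulls of each arm, and keep its continuation as a $T$-round adversary.

Fix one parameter $\theta_0$ that this continuation can output. Every other output $\theta$ fits the same initial answers, so $p\sum_k(u_k^T(\theta-\theta_0))^2\le4E$. Thus $|u_k^T(\theta-\theta_0)|\le C$ for all $k$ and some constant $C$.

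We now move $\theta_0$ into a bounded set. Let $k_0$ be optimal for $\theta_0$, and let $H=2C+\epsilon'$. Consider the linear system

$$(u_{k_0}-u_k)^T\vartheta\ \begin{cases}=R_k(\theta_0)&\text{if }R_k(\theta_0)\le H,\\ \ge H&\text{otherwise.}\end{cases}$$

It is solved by $\theta_0$. By (A. J. Hoffman, 1952), a feasible system $Ax\le b$ has a solution of norm at most $c(A)\|b\|$. Only finitely many matrices occur here, so there is a solution with $\|\vartheta\|=O(1)$.

Add $u_{a_t}^T(\vartheta-\theta_0)$ to each answer, and replace the output $\theta$ by $\theta'=\theta+\vartheta-\theta_0$. The cost is unchanged and $\|\theta'\|=O(1)$. The regret is still at least $\epsilon'$:

- If $R_\Omega(\theta_0)>H$, then $(u_{k_0}-u_\Omega)^T\theta'\ge H-2C=\epsilon'$.
- Otherwise, an optimal arm $j$ for $\theta$ has $R_j(\theta_0)\le2C$. Both $j$ and $\Omega$ then have equality constraints, so $(u_j-u_\Omega)^T\theta'=(u_j-u_\Omega)^T\theta\ge\epsilon'$.

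**Change of measure.** Given any policy, let $\mathbb Q$ be the law under which $y_t=g_t+\sigma\xi_t$. Here $g_t$ is the bounded adversary's answer to $a_1,\dots,a_t$, and the $\xi_t$ are independent standard normals. For the law $\mathbb P_\theta$ of the true model,

$$\log\frac{d\mathbb P_\theta}{d\mathbb Q}=-\frac1{2\sigma^2}\sum_t(g_t-u_{a_t}^T\theta)^2-\frac1\sigma\sum_t\xi_t(g_t-u_{a_t}^T\theta).$$

On every path $\sum_tg_t^2=O(T)$. The martingales $\sum_t\xi_tg_t$ and $\sum_t\xi_tu_{a_t}$ therefore have second moments $O(T)$, and both are $O(\sqrt T)$ with $\mathbb Q$-probability at least $1/2$.

On this event, for large $T$, every $\theta$ within distance $1/T$ of the adversary's output has $R_\Omega(\theta)>\epsilon$ and log-likelihood ratio at least $-E/(2\sigma^2)-O(\sqrt T)$. This ball has mass at least $cT^{-d}$ under the prior $\pi$. By Fubini's theorem,

$$\Pr(R_\Omega>\epsilon)=\mathbb E_{\mathbb Q}\int\mathbf 1\{R_\Omega(\theta)>\epsilon\}\frac{d\mathbb P_\theta}{d\mathbb Q}\,\pi(d\theta)\ge\frac c2\,T^{-d}e^{-E/(2\sigma^2)-O(\sqrt T)}.$$

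Let $T\to\infty$, and then $\alpha\to0$ and $\epsilon'\to\epsilon$. □

## B. Proof of Theorem 2

**Lower bound.** The adversary answers zero for $n$ rounds, so its cost is the quadratic form $\sum_t(u_{a_t}^T\theta)^2$. It restricts $\theta$ to the subspace $u_\Omega^T\theta=0$, which has dimension at least $d-1$.

If the form is degenerate there, a multiple of a null vector gives regret at least one at no cost, since the arms span $\mathbb R^d$. Otherwise, let $(v_i)$ be a basis of the subspace that is orthonormal for the form. Then $\sum_t\sum_i(u_{a_t}^Tv_i)^2\ge d-1$, so some arm $j$ has $z=\sum_i(u_j^Tv_i)^2\ge(d-1)/n$. The parameter $\theta=z^{-1}\sum_i(u_j^Tv_i)v_i$ has $\mu_j-\mu_\Omega=1$ and cost $1/z$. Hence $G_n\le n/(d-1)$.

**Upper bound.** Recommending the apparently best arm after one sweep gives $R_\Omega\le2\|\psi-\theta\|$, so $\Gamma\le4d$. We may therefore assume that $d$ exceeds a universal constant. Write $\rho=\log(e\lambda/2)$, and let $\beta_c$ and $\tau_c$ be the slope and total weight of trial $c$.

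*Budget.* Every trial has $\beta_c\le\lambda/8$ and

$$\beta_c\tau_c\le\lambda/2+\beta_ch\le\lambda/2+1/8.\tag{5}$$

In particular $\tau_c\le\lambda\le B$. The product of $1+\tau_c/B$ over all trials but the last is at most $\lambda$. Since $\log(1+x)\ge x/2$ on $[0,1]$, we get $N\le B\log d+\lambda<M$. Thus $0<a\le d^{-0.4}$. By Lemma C3 there are at most $s$ challenger pulls. The number of pulls is bounded, and their total weight is at most $W=E+d^{0.45}$.

Now fix any $\theta$ whose total energy is at most $E$.

*No abort occurs.* Rejected trials have $Z\ge0$ in Lemma C1. After any number of rejections, the energy so far is therefore at least

$$\|\phi-\theta\|^2+\sum_c\beta_c^2\tau_c\ \ge\ \|\phi-\theta\|^2+B(\beta-1).$$

It follows that $\beta\le1+E/B\le\lambda/8$, so a leader $J$ is eventually accepted. It also follows that $\|\phi_0-\theta\|\le\sqrt E$. From now on $\beta,\tau,b,m,g$ refer to the accepted trial, and we put $\Delta=g-m$ and $Z=\Delta-\beta b<0$.

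*Case 1: a challenger $j$ is returned.* Every challenger's answer is within $\gamma$ of its mean, so $\mu_j>g+\gamma$. Also $\mu^*\le g+\|\phi_0-\theta\|$. Hence $R_j\le\sqrt E-\gamma\le\lambda$.

*Case 2: the leader is returned.* Let $D=\|\phi'-\phi\|$. Summing Lemma C1 over all trials and applying (1) to the second sweep gives

$$E\ge(1+a)\|\phi'-\theta\|^2+D^2/a+P,\tag{6}$$

where

$$P=\sum_c\beta_c^2\tau_c+2\beta(1+\tau)Z+\tau(m-\mu_J)^2.$$

Every challenger has mean at most $g+3\gamma$. Let $X=\|\omega-\theta\|$ at termination, so that $\mu^*\le g+\zeta+X$. Using Lemma C3 and $(1+a)X^2\ge2\lambda X-d/(1+a)$, we obtain

$$(1+a)\|\phi'-\theta\|^2\ge2\lambda(\mu^*-g)-\frac d{1+a}-Q\sqrt s\,\zeta,$$

where $Q=2\lambda/\sqrt s+12\gamma\sqrt s=O(d^{0.425})$. We have $\sqrt s\,\zeta\le D+|\Delta|$ and $D^2/a-QD\ge-aQ^2/4$. Thus (6) yields

$$E\ge2\lambda(\mu^*-g)-\frac d{1+a}+P-Q|\Delta|-O(d^{0.45}).\tag{7}$$

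We next bound $P-Q|\Delta|$. Since $\tau\ge\lambda/(2\beta)$,

$$\tau(m-\mu_J)^2\ge2\lambda(m-\mu_J)-2\lambda\beta=2\lambda(g-\mu_J)-2\lambda\beta(b+1)+2\lambda|Z|.$$

Also $|\Delta|\le\beta b+|Z|$. The terms in $Z$ total $(2\lambda-2\beta(1+\tau)-Q)|Z|$. This is nonnegative, because (5) gives $\beta(1+\tau)\le3\lambda/4$ and $Q\le\lambda/2$ for large $d$.

Comparison with an integral gives $b\le\bar b=h+\log(1+\lambda/2)$. Set

$$\Lambda=2\lambda(\bar b+1)+Q\bar b=2\lambda\rho+O(d^{0.45}).$$

Applying Lemma C2 and minimizing over $\beta$,

$$\begin{aligned}P-Q|\Delta|&\ge2\lambda(g-\mu_J)+N+\tfrac B2(\beta-1)^2-\tfrac\lambda2(\beta-1)-\beta\Lambda\\&\ge2\lambda(g-\mu_J)+N-\Lambda-\frac{(\Lambda+\lambda)^2}{2B}.\end{aligned}$$

Substitute this into (7), and use $E-N=d(1+a)$ and $(1+a)+(1+a)^{-1}\le2+a^2$. The result is

$$2\lambda R_J\le2d+2\lambda\rho+O(d^{0.45}\log^2d).$$

In both cases $R_\Omega\le r=\lambda+\rho+O(d^{-0.05}\log^2d)$. Lemma 1(a) now gives

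$$\Gamma\le(1+d^{-0.55})\,r^2=d+2\lambda\rho+O(d^{0.45}\log^2d),$$

and $2\lambda\rho=\sqrt d\log(e^2d/4)$. □

## C. Lemmas

The squared-distance potential in Lemma C1 is the standard one for least-mean-squares updates (Cesa-Bianchi et al., 1996). Lemma C3 is the perceptron argument (Novikoff, 1962).

**Lemma C1.** *Consider a trial of arm $J$ that starts from $\phi$, has energy $F$, and ends with $\phi^+=\phi+(m-g)u_J$. Let $Z=g-m-\beta b$. Then*

$$\|\phi-\theta\|^2+F\ge\|\phi^+-\theta\|^2+\beta^2\tau+2\beta(1+\tau)Z+\tau(m-\mu_J)^2.$$

*Proof.* Suppose the trial has $t$ pulls. Let $n_i=1+ih$, and let $m_i$ and $Z_i$ be the values after $i$ pulls. Repeated use of (1) gives

$$(g-\mu_J)^2+F=S+(1+\tau)(m-\mu_J)^2,\qquad S=\sum_{i=1}^t\frac{n_{i-1}n_i}h(m_{i-1}-m_i)^2.$$

We have $m_{i-1}-m_i=\beta h/n_{i-1}+Z_i-Z_{i-1}$, with $Z_0=0$ and $Z_i<0$ for $0<i<t$. Expanding the square and summing by parts,

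$$S\ge\beta^2\tau+2\beta\sum_{i=1}^tn_i(Z_i-Z_{i-1})=\beta^2\tau+2\beta\Big(n_tZ_t-h\sum_{i<t}Z_i\Big)\ge\beta^2\tau+2\beta(1+\tau)Z.$$

Finally, $\|u_J\|\le1$ and $u_J^T\phi=g$ imply

$$\|\phi^+-\theta\|^2\le\|\phi-\theta\|^2+(m-\mu_J)^2-(g-\mu_J)^2.$$

Combining these three displays proves the claim. □

**Lemma C2.** *If the accepted trial has slope $\beta$, then*

$$\sum_c\beta_c^2\tau_c\ge N+\tfrac B2(\beta-1)^2-\tfrac\lambda2(\beta-1).$$

*Proof.* We have $\beta_c^2\ge1+\beta_c(\beta_c-1)$. For a rejected trial, $\delta_c=\beta_{c+1}-\beta_c=\beta_c\tau_c/B$ is at most $\lambda/B$ by (5). The left side is therefore at least

$$N+B\sum_{c\text{ rejected}}(\beta_c-1)\delta_c=N+\frac B2\Big((\beta-1)^2-\sum_{c\text{ rejected}}\delta_c^2\Big),$$

and $\sum_c\delta_c^2\le(\lambda/B)(\beta-1)$. □

**Lemma C3.** *There are at most $s$ challenger pulls. If all challengers have mean at most $g+3\gamma$, then the final $\omega$ satisfies $\|\omega-\theta\|^2\le\|\phi'-\theta\|^2+6\gamma s\zeta$.*

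*Proof.* Every arm has $u_j^T\phi_0\le g$, so there are no challengers if $\zeta=0$. Otherwise each challenger has $u_j^T\omega>g+\zeta$, and its update decreases $\|\omega-\phi_0\|^2$ by more than $\zeta^2$. This quantity starts at $s\zeta^2$, which proves the first claim. The same update increases $\|\omega-\theta\|^2$ by at most $2\zeta(\mu_j-g-\zeta)+\zeta^2\le6\gamma\zeta$. □

## D. An explicit bound for moderate $K$

A simpler policy, a form of successive rejects (Audibert et al., 2010), gives a bound with no unspecified constants.

**Proposition D1.** *If $s\ge3$ is an integer with $s^2+s-1\le K$, then $\Gamma_K\le C_s^2$, where*

$$C_s=1+\sum_{i=3}^s\frac1{\sqrt{i(i-1)}}+\sqrt{(K-s)(1+1/s)}.$$

*Proof.* Let $n_2=1/2$, let $n_i=(i(i-1))^{-1/2}$ for $3\le i\le s$, and let $n_{s+1}=\sqrt{(1+1/s)/(K-s)}$. The condition on $s$ makes this sequence nonincreasing. Pull all arms with weight $n_{s+1}$ and keep the best $s$. For $i=s,\dots,2$, bring the $i$ survivors to weight $n_i$ and discard the worst. The total weight is $C_s$.

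Suppose an optimal arm is discarded, leaving $t$ survivors. Their average running mean is at least that of the discarded arm, and later discards cannot lower this average. Put $v_1=0$ and $v_i=1/n_i$ for $i\ge2$. As in the proof of Theorem 4, (1) and the Cauchy–Schwarz inequality show that $R_\Omega^2$ is at most the energy times

$$v_{t+1}+\sum_{i=1}^t\frac{v_{i+1}-v_i}i.$$

This is largest at $t=s$, where it equals $C_s$. Lemma 1(a) completes the proof. □

For example, (3) and the choice $s=9$ give $138\le\Gamma_{100}\le158$, against $200$ for uniform allocation.
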